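# Detuning Replaces Optimism: Plain Gradient Descent Ascent for Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether optimistic or extra-gradient corrections are needed in distributed resource allocation with merely convex costs. We show that differences between the agents can do the same work. For coupling matrices of full column rank we define a detuning $\delta$. The largest constant step-size with which plain projected gradient descent ascent handles all smooth convex costs and all convex local sets is of exact order $\delta^2$. For step-sizes up to a constant multiple of $\delta^2$, the iterates converge to a saddle point with ergodic rate $O(1/k)$ and last-iterate residual $o(1/\sqrt k)$. If a nonzero coupling matrix has a kernel, no universal step-size exists. Nevertheless, for linear and convex quadratic programs with arbitrary coupling matrices, small constant steps give global linear convergence for all but finitely many ratios between the step-sizes of two agents.

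## I. Introduction

In distributed resource allocation, agents with private costs and private constraint sets must meet a common linear budget. A standard approach gives each agent a copy of the price and seeks a saddle point of a modified Lagrangian. Yi, Hong and Liu [2] proved convergence of the resulting continuous-time dynamics for strictly convex costs. For merely convex costs the dynamics are usually altered, for instance by derivative feedback [3] or by additional filter states [4], [5].

Huang, Meng, Sun and Ren [1] treat optimal consensus and resource allocation together, using the optimistic gradient (OGDA) and extra-gradient (EG) methods. Their motivation is that plain gradient descent ascent (GDA) fails on bilinear problems. Their two Lagrangians, however, are not arbitrary convex-concave functions, since each contains a Laplacian penalty. For consensus this penalty is known to make GDA converge [6]. For resource allocation it acts only on disagreement between prices, and it vanishes on the directions that represent the centralized problem. It is therefore natural to ask *when GDA actually fails on this Lagrangian*.

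The closest results concern flows or local behavior. Holding and Lestas [7] describe the limiting oscillations of saddle flows by linear dynamics on faces of the constraint set. You and Mallada [5] give an observability certificate for convergence of such flows. Wang and Chizat [8] show that partial curvature generically gives local convergence of GDA near a nondegenerate equilibrium, with a step-size that depends on the Jacobian there. Global discrete-time results use other ingredients, such as strong concavity in one block [9] or negative step-sizes [10]. We know of no earlier global guarantee for constant-step GDA on the present Lagrangian with merely convex costs.

Our contributions are as follows.

- **c1)** We give a necessary and sufficient condition on nonzero coupling matrices for one step-size to work for all costs of given smoothness and all convex sets. We determine that step-size up to constant factors (Theorems 1 and 2).
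- **c2)** Under this condition GDA has the ergodic order obtained in [1] and the last-iterate order known for EG [11]. It uses one gradient per iteration and stores no past gradients.
- **c3)** Unequal step-sizes can create convergence. For the budget $\sum_i y_i=\sum_i d_i$, every common step-size fails on some instance, whereas any fixed unequal proportions succeed at a small enough scale (Corollary 1). Generic proportions handle all linear and convex quadratic programs (Theorem 3).

Section II states the problem, Sections III and IV give the results, Section V contains examples, and Section VI concludes. The proofs of the theorems are in the Appendix.

## II. Preliminaries and Formulation

*Notation:* Subscripts of vectors index agents and superscripts index iterations. $\mathcal P_\Omega$ and $\mathcal N_\Omega$ denote the projection and the normal cone. $L_0$ is the Laplacian of the communication graph, and $L=L_0\otimes I_m$.

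### A. Problem formulation

Consider $N\ge2$ agents and the problem
$$
\min_{y\in\Omega}\ h(y)=\sum_{i=1}^N h_i(y_i)\quad\text{s.t.}\quad \sum_{i=1}^N(W_iy_i-d_i)=0, \tag{1}
$$
where $\Omega=\prod_i\Omega_i$ and $W_i\in\mathbb R^{m\times q_i}$. With $W=\operatorname{diag}(W_i)$ and $d=\operatorname{col}(d_i)$, the Lagrangian of [1], [2] is
$$
\mathcal L(y,z,\lambda)=h(y)+\langle\lambda,Wy-d-Lz\rangle-\tfrac12\langle\lambda,L\lambda\rangle. \tag{2}
$$
It is minimized over $x=(y,z)$ and maximized over $\lambda$. Write $\xi=(x,\lambda)$, $\Theta=\Omega\times\mathbb R^{2Nm}$ and $\Psi=(\nabla_x\mathcal L,-\nabla_\lambda\mathcal L)$. The optimality residual is
$$
r(\xi)=\operatorname{dist}\big(0,\Psi(\xi)+\mathcal N_\Theta(\xi)\big).
$$

**Assumption 1.** (i) The graph is undirected and connected. (ii) Each $\Omega_i$ is closed and convex, each $h_i$ is convex on $\mathbb R^{q_i}$ with $\ell$-Lipschitz gradient, and $\|W_i\|\le\bar\sigma$. (iii) $\mathcal L$ has a saddle point $\xi^*$ on $\Theta$.

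At a saddle point, $L\lambda^*=0$ and $y^*$ solves (1). Neither uniqueness nor boundedness of the solution set is assumed.

### B. Detuning

**Assumption 2.** There is $\underline\sigma>0$ such that $\|W_iu\|\ge\underline\sigma\|u\|$ for all $i$ and $u$.

**Definition 1.** The *detuning* of the network is
$$
\delta=\min_{\|u_1\|=\dots=\|u_N\|=1}\ \max_{i,j}\|W_iu_i-W_ju_j\|. \tag{3}
$$

**Remark 1.** For scalar $W_i$ we have $\delta=\max_i|W_i|-\min_i|W_i|$. In general, $\delta>0$ for almost every $(W_i)$ whenever $\sum_i(q_i-1)<(N-1)m$. Indeed, the pairs $(W,u)$ with unit $u_i$ and $W_1u_1=\dots=W_Nu_N$ then form a manifold of smaller dimension than the space of all $W$. This covers all dimensions $q_i\le m<N$.

## III. Plain Saddle-Point Dynamics

### A. The algorithm

Removing the correction terms from algorithm (18) of [1] leaves
$$
\begin{aligned}
y_i^{k+1}&=\mathcal P_{\Omega_i}\big(y_i^k-\alpha(\nabla h_i(y_i^k)+W_i^\top\lambda_i^k)\big),\\
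z_i^{k+1}&=z_i^k+\alpha(L\lambda^k)_i,\\
\lambda_i^{k+1}&=\lambda_i^k+\alpha\big(W_iy_i^k-d_i-(Lz^k+L\lambda^k)_i\big).
\end{aligned}\tag{4}
$$
This is simultaneous GDA, $\xi^{k+1}=\mathcal P_\Theta(\xi^k-\alpha\Psi(\xi^k))$, started at any $\xi^0\in\Theta$. Put
$$
\hat y^T=\frac1T\sum_{k=1}^Ty^k,\qquad R^2=\|\xi^0-\xi^*\|^2+\alpha^{-2}\|\xi^1-\xi^0\|^2 .
$$
The last term is at most $\|\Psi(\xi^0)\|^2$.

### B. Convergence analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta>0$. There are $c,C>0$, depending only on $L_0,\ell,\underline\sigma,\bar\sigma$, such that for $0<\alpha\le c\delta^2$ the iterates of (4) converge to a saddle point. Moreover, $r(\xi^k)=o(k^{-1/2})$, and for all $k,T\ge1$,*
$$
r(\xi^k)^2\le\frac{CR^2}{\delta^2\alpha k}, \tag{5}
$$
$$
\Big\|\sum_i(W_i\hat y_i^T-d_i)\Big\|\le\frac{CR}{\alpha T},\qquad |h(\hat y^T)-h(y^*)|\le\frac{CR(R+\|\lambda^*\|)}{\alpha T}. \tag{6}
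$$

The next theorem shows that the rank condition and the order $\delta^2$ are both necessary.

**Theorem 2.** *Fix a connected graph and matrices $W_i$ with $\|W_i\|\le\bar\sigma$. In each of the following cases there are subspaces $\Omega_i$ such that (4), with $h=0$ and $d=0$, has an unbounded trajectory.*

1. *Assumption 2 holds and $\alpha>C'\delta^2$, where $C'$ depends only on $L_0,\underline\sigma,\bar\sigma$.*
2. *Some $W_i\ne0$ has a nontrivial kernel, and $\alpha>0$ is arbitrary.*

For nonzero $W_i$, a step-size valid for all problems satisfying Assumption 1 therefore exists **if and only if** every $W_i$ has full column rank and $\delta>0$.

**Remark 2.** The mechanism can be described informally. An undamped oscillation must keep the prices in consensus, which makes the vectors $W_i\dot y_i$ equal. An energy balance makes the amplitudes of the $\dot y_i$ equal as well. When $\delta>0$, these two requirements are incompatible. This resembles amplitude death in coupled oscillators with different frequencies [12]. The proof must show that the resulting damping exceeds the energy added by explicit steps, uniformly over costs and changing active constraints.

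## IV. Detuning by Unequal Step-Sizes

Let agent $i$ choose a gain $\tau_i>0$, and replace the first line of (4) by
$$
y_i^{k+1}=\mathcal P_{\Omega_i}\big(y_i^k-\alpha\tau_i(\nabla h_i(y_i^k)+W_i^\top\lambda_i^k)\big). \tag{7}
$$
In the variables $y_i/\sqrt{\tau_i}$ this is (4), with $W_i$ replaced by $\sqrt{\tau_i}W_i$ and $\ell$ replaced by $\ell\max_i\tau_i$.

### A. General convex costs

Theorems 1 and 2 apply directly to the rescaled problem and give the following.

**Corollary 1.** *Let Assumption 1 hold with $W_i=I_m$, and let the gains lie in a fixed compact subset of $(0,\infty)$. Then $\delta=\max_i\sqrt{\tau_i}-\min_i\sqrt{\tau_i}$. The method converges for $0<\alpha\le c\delta^2$, and it diverges on some instance for $\alpha>C'\delta^2$. In particular, a universal step-size exists exactly when the gains are not all equal.*

Under Assumption 2, one agent can always detune the network. It suffices that $\sqrt{\tau_1}\,\bar\sigma<\sqrt{\tau_2}\,\underline\sigma$.

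### B. Linear and quadratic programs

We now drop Assumption 2 and consider
$$
h_i(y_i)=\tfrac12\langle y_i,M_iy_i\rangle+\langle\gamma_i,y_i\rangle,\qquad \Omega_i=\{y_i:\Gamma_iy_i\le\beta_i\}, \tag{8}
$$
where $M_i\succeq0$ may be zero.

**Theorem 3.** *Let Assumption 1 and (8) hold. There is a finite set $\mathcal T$, determined by $(W_i,M_i,\Gamma_i)_{i=1,2}$, with the following property. If $\tau_1/\tau_2\notin\mathcal T$, there is $\bar\alpha>0$ such that for $0<\alpha\le\bar\alpha$ the method with update (7) converges R-linearly to a saddle point from every $\xi^0\in\Theta$.*

*The threshold $\bar\alpha$ depends only on $L_0$ and $(W_i,M_i,\Gamma_i,\tau_i)_{i=1}^N$. It does not depend on $\gamma_i,\beta_i,d_i$ or $\xi^0$.*

## V. Examples

*Example 1.* Take two agents joined by an edge, with $m=q_i=1$, $h=0$, $d=0$, $\Omega_i=\mathbb R$ and $W_{1,2}=\sqrt{1\pm\varepsilon}$. Then $\delta=\varepsilon+O(\varepsilon^3)$. The centralized Lagrangian is bilinear, so centralized GDA is unstable for every step-size.

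For the distributed Lagrangian, the nonzero eigenvalues $\zeta$ of $\Psi$ satisfy
$$
(\zeta^2+1)(\zeta^2-2\zeta+5)=\varepsilon^2 .
$$
The critical root is $\zeta=\mathrm i+\varepsilon^2/(4+8\mathrm i)+O(\varepsilon^4)$. Hence the stability threshold of (4) is $2\operatorname{Re}\zeta/|\zeta|^2=(1+o(1))\delta^2/10$. Here, distributing the problem is what makes GDA converge.

*Example 2.* The resource allocation example of [1] has twenty agents with smooth convex costs, interval constraints and random scalars $W_i\in[-1,1]$. For independent continuously distributed draws, the numbers $|W_i|$ are almost surely nonzero and distinct. Theorem 1 then applies with a small enough step-size. It continues to apply if the costs are replaced by linear ones.

## VI. Conclusion

Whether plain GDA solves all smooth convex resource allocation problems is decided by the ranks of the coupling matrices and by their detuning. The agents can create detuning through their step-sizes. OGDA and EG remain preferable when $\delta$ is small, because their step-sizes do not shrink with $\delta$. We have not optimized the dependence of the constants on the graph.

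## Appendix

We first prove four lemmas that do not use Assumption 2. In Lemmas 1–3, the constants $C$ and those in $O(\cdot)$ depend only on $L_0,\ell,\bar\sigma$.

Let $\kappa=1+\ell+\bar\sigma+2\|L\|$, which is a Lipschitz constant of $\Psi$, and assume $\alpha\le1/(16\kappa)$. Let $E$ be the forward shift on sequences and let $\partial=(E-I)/\alpha$. Put $A=[W,\,-L]$ and $g^k=\nabla h(y^k)$. The projection in (4) defines normals $\nu^{k+1}\in\mathcal N_\Omega(y^{k+1})$ such that, with $f^k=g^k+\nu^{k+1}$,
$$
\partial y=-f-W^\top\lambda,\qquad \partial z=L\lambda,\qquad \partial\lambda=Ax-d-L\lambda. \tag{9}
$$
Lipschitz continuity gives
$$
\|\partial\xi^{k+1}\|\le(1+\alpha\kappa)\|\partial\xi^k\|,\qquad r(\xi^{k+1})\le2\|\partial\xi^k\|. \tag{10}
$$

**Lemma 1.** *Let a tilde denote the difference between two trajectories, and set*
$$
D_k=\langle\tilde g^k,\tilde y^k\rangle+\langle\tilde\nu^k,\tilde y^k\rangle+\langle\tilde\lambda^k,L\tilde\lambda^k\rangle .
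$$
*All three terms are nonnegative, and for $K\ge0$,*
$$
\max_{k\le K+1}\|\tilde\xi^k\|^2+\alpha\sum_{k=1}^KD_k\le C\Big(\|\tilde\xi^0\|^2+\alpha^2\sum_{k=0}^{K+1}\|\partial\tilde\lambda^k\|^2\Big). \tag{11}
$$

*Proof.* Nonnegativity follows from monotonicity. Expand $\|\tilde x^{k+1}\|^2$ using (9). By cocoercivity of $\nabla h$,
$$
-2\alpha\langle\tilde g^k,\tilde y^{k+1}-\tilde y^k\rangle-\|\tilde y^{k+1}-\tilde y^k\|^2\le\alpha^2\|\tilde g^k\|^2\le\alpha\langle\tilde g^k,\tilde y^k\rangle .
$$
Therefore
$$
\|\tilde x^{k+1}\|^2\le\|\tilde x^k\|^2-\alpha\langle\tilde g^k,\tilde y^k\rangle-2\alpha\langle\tilde\nu^{k+1},\tilde y^{k+1}\rangle-2\alpha\langle\tilde\lambda^k,A\tilde x^{k+1}\rangle .
$$
Let $w^k=\tilde\lambda^{k+1}-\tilde\lambda^k$, so that $\alpha A\tilde x^{k+1}=w^{k+1}+\alpha L\tilde\lambda^{k+1}$. We have
$$
\begin{aligned}
2\langle\tilde\lambda^k,w^{k+1}\rangle&=\|\tilde\lambda^{k+2}\|^2-\|\tilde\lambda^{k+1}\|^2-\|w^{k+1}\|^2-2\langle w^k,w^{k+1}\rangle,\\
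2\alpha\langle\tilde\lambda^k,L\tilde\lambda^{k+1}\rangle&\ge\alpha\langle\tilde\lambda^k,L\tilde\lambda^k\rangle-\|w^k\|^2 .
\end{aligned}
$$
Substitute these and sum from $k=0$ to each index up to $K$. This gives (11). ∎

Now fix a trajectory, a saddle point and a horizon $K\ge1$. No constant below depends on $K$. For sequences, write $(v,w)=\alpha\sum_{k=1}^K\langle v^k,w^k\rangle$ and $|v|^2=(v,v)$. Define
$$
p=\partial^2\lambda=W\partial y-L\partial z-L\partial\lambda,
$$
$$
Q=\|\partial\xi^0\|^2+\alpha|p|^2,\qquad U=\|\xi^0-\xi^*\|^2+Q+\alpha|\partial\lambda|^2 .
$$
We write $v\approx w$ if $|v-w|\le C\sqrt Q$.

Let $n=\lfloor1/(8\kappa\alpha)\rfloor$, so that $1/(16\kappa)\le n\alpha\le1/(8\kappa)$. A *filter* is a polynomial $\Pi=\sum_{j=0}^{3n}\pi_jE^j$ with $\|\Pi\|_1:=\sum_j|\pi_j|\le C$. It is *balanced* if $\sum_j\pi_j=0$. Since $E^j-I=\alpha(I+\dots+E^{j-1})\partial$, every balanced filter is the product of a filter and $\partial$.

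A sequence is *tame* if its terms of index at most $K+O(n)$ are $O(\sqrt Q)$. Filters preserve tameness. For tame $v,w$, shifting indices and summing by parts give
$$
|\Pi v|\le\|\Pi\|_1|v|+C\sqrt Q,\qquad (v,\partial w)=-(\partial v,Ew)+O(Q). \tag{12}
$$

For $k,l\ge1$, define the Bregman-type quantities
$$
B_i(k,l)=h_i(y_i^k)-h_i(y_i^l)-\langle g_i^l,y_i^k-y_i^l\rangle+\langle\nu_i^{l+1},y_i^{l+1}-y_i^k\rangle\ge0,
$$
and let $B=\sum_iB_i$. Convexity gives
$$
B(k,l)\le\langle g^k-g^l,y^k-y^l\rangle+\langle\nu^k-\nu^{l+1},y^k-y^{l+1}\rangle. \tag{13}
$$
Part (iii) of the next lemma rests on the standard four-point identity for Bregman distances. Its use with filters is in the spirit of Zames–Falb multipliers [13].

**Lemma 2.**

(i) *The sequences $\partial\xi$ and $p$ are tame, and so is $\Pi\xi$ for every balanced $\Pi$. Also $L\partial\lambda\approx0$.*

(ii) *For $0\le j,l\le3n$,*
$$
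\alpha\sum_{k=1}^KB(k+j,k+l)\le C\alpha^2(|j-l|+1)^2Q .
$$

(iii) *For balanced $\Pi,\Pi'$,*
$$
\alpha\sum_{k=1}^K\sum_i\big|\langle(\Pi f_i)^k,(\Pi'y_i)^k\rangle\big|\le CQ .
$$

(iv) *Let $D_k^*$ be $D_k$ with the constant sequence $\xi^*$ as the second trajectory. Then*
$$
\max_{k\le K+1}\|\xi^k-\xi^*\|^2+\alpha\sum_{k=1}^{K+n}D_k^*\le CU .
$$

*Proof.* Apply Lemma 1 with horizon $K-1$ to $E\xi$ and $\xi$. Since $\|p^k\|\le C\|\partial\xi^k\|$, we get $\|\partial\xi^k\|^2\le CQ$ for $k\le K$. By (10), this bound persists for $O(n)$ further steps. The tameness claims follow.

Next apply Lemma 1 with horizon $K+3n$ to $E^j\xi$ and $\xi$, where $1\le j\le3n+1$. Here $\|\tilde\xi^0\|\le Cj\alpha\sqrt Q$ and $\partial\tilde\lambda=\alpha\sum_{l<j}E^lp$. Hence
$$
\alpha\sum_{k=1}^{K+3n}D_k\le C(j\alpha)^2Q .
$$
The case $j=1$ gives $L\partial\lambda\approx0$. Combining the general case with (13) gives (ii).

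The quantity $B_i(k,l)+\langle f_i^l,y_i^k\rangle$ is a function of $k$ plus a function of $l$. For balanced filters it follows that
$$
\langle(\Pi f_i)^k,(\Pi'y_i)^k\rangle=-\sum_{l,j}\pi_l\pi_j'B_i(k+j,k+l).
$$
Thus (ii) implies (iii). Finally, (iv) is Lemma 1 with horizon $K+n$, with the terms outside $1\le k\le K$ bounded by tameness. ∎

Let $S=\frac1n\sum_{j=0}^{n-1}E^j$. We use the balanced filters
$$
G=\partial S=\frac{E^n-I}{n\alpha},\qquad H=I-S,\qquad \Pi_j=\partial^jS^3=G^jS^{3-j}\quad(j=1,2,3).
$$

**Lemma 3.** *For $\Pi\in\{H,\Pi_1,\Pi_2\}$,*
$$
L\Pi\lambda\approx0,\qquad W\Pi\partial y\approx\Pi p,\qquad \big|\,|\Pi\partial y|-|\Pi\partial\lambda|\,\big|\le C\sqrt Q. \tag{14}
$$
*Furthermore, $LW\Pi_2y\approx0$, $LW\Pi_3y\approx0$, and*
$$
|H\partial y|\le\frac{|p|}{16\kappa}+C\sqrt Q,\qquad |p|\le2|\Pi_2y|+C\sqrt Q. \tag{15}
$$

*Proof.* The sequence $\Pi\partial z=L\Pi\lambda$ is a filter applied to $L\partial\lambda$, so it is $\approx0$. The formula for $p$ then gives the second relation in (14).

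We claim that $(\Pi f,\Pi\partial y)=O(Q)$. For $\Pi_1$ and $\Pi_2$ this is Lemma 2(iii). For $H$, write $H\partial y=\partial y-Gy$. The term $(Hf,Gy)$ is covered by Lemma 2(iii), and the other term is
$$
(Hf,\partial y)=\frac1n\sum_{j=1}^{n-1}\sum_{k=1}^K\big[B(k,k)-B(k+1,k)+B(k+1,k+j)-B(k,k+j)\big].
$$
The first two summands contribute $O(Q)$ by Lemma 2(ii). For the last two, put $\Sigma_j=\sum_{k=1}^KB(k,k+j)$. Their sum over $k$ is
$$
\Sigma_{j-1}-\Sigma_j+B(K+1,K+j)-B(1,j).
$$
By (9) and tameness, differences of $y$, $g$ and $\nu$ over $O(n)$ steps are $O(\sqrt Q)$. So (13) bounds the two boundary terms by $CQ$. The remaining terms telescope in $j$ to $(\Sigma_0-\Sigma_{n-1})/n$, which is $O(Q)$ by Lemma 2(ii). This proves the claim.

By (9), the claim and (12),
$$
|\Pi\partial x|^2=-(\Pi f,\Pi\partial y)-(\Pi\lambda,\partial A\Pi x)=(\Pi\partial\lambda,EA\Pi x)+O(Q).
$$
Since $\alpha^2|p|^2\le Q$, we also have
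$$
EA\Pi x=\Pi\partial\lambda+\alpha\Pi p+EL\Pi\lambda\approx\Pi\partial\lambda .
$$
Hence $\big||\Pi\partial x|^2-|\Pi\partial\lambda|^2\big|\le C\sqrt Q\,|\Pi\partial\lambda|+CQ$, so the two norms differ by at most $C\sqrt Q$. As $\Pi\partial z\approx0$, this completes (14).

For $j=1,2$, (14) gives $LW\Pi_{j+1}y\approx L\Pi_jp=\Pi_{j+1}L\partial\lambda\approx0$.

Finally, $H=H'\partial$ with $\|H'\|_1\le n\alpha/2\le1/(16\kappa)$. Thus (14) gives the first bound in (15), and then $|Hp|\le|p|/16+C\sqrt Q$. The identity
$$
p=\Pi_1\partial\lambda+(I+S+S^2)Hp
$$
and (14) yield $|p|\le|\Pi_2y|+\frac3{16}|p|+C\sqrt Q$. This implies the second bound. ∎

**Lemma 4.** *Suppose there are $\Lambda\ge1$ and $C_0$ such that, for every $\alpha\le1/(16\kappa)$ and every initial point, saddle point and horizon,*
$$
|p|^2\le\Lambda Q,\qquad |\partial y|^2\le C_0\big(|W\partial y|^2+|p|^2+U\big). \tag{16}
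$$
*Then the conclusions of Theorem 1 hold for $\alpha\le c/\Lambda$, with $\Lambda$ in place of $\delta^{-2}$. In addition,*
$$
\alpha\sum_{k\ge0}\|\partial\xi^k\|^2\le C\Lambda R^2. \tag{17}
$$
*Here $c$ and $C$ depend only on $L_0,\ell,\bar\sigma,C_0$.*

*Proof.* If $\alpha\Lambda\le1/2$, then $Q\le2\|\partial\xi^0\|^2$ for every horizon. Restarting the algorithm at iteration $j$ and using Lemma 2(i), we obtain
$$
\|\partial\xi^k\|\le C\|\partial\xi^j\|\qquad(k\ge j). \tag{18}
$$
Lemma 2(iv) gives $|\partial z|^2=|L\lambda|^2\le CU$. Since $W\partial y=p+L\partial z+L\partial\lambda$, (16) implies
$$
|\partial x|^2\le C(|p|^2+U). \tag{19}
$$

To bound $\partial\lambda$, we follow the value of the Lagrangian. Convexity, concavity and (10) give, for $k\ge1$,
$$
\begin{aligned}
\mathcal L(x^{k+1},\lambda^k)-\mathcal L(\xi^k)&\ge-2\alpha\|\partial\xi^{k-1}\|\,\|\partial x^k\|,\\
\mathcal L(\xi^{k+1})-\mathcal L(x^{k+1},\lambda^k)&\ge\alpha\langle\partial\lambda^k+\alpha p^k,\partial\lambda^k\rangle .
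\end{aligned}
$$
The saddle inequalities give $|\mathcal L(\xi^k)-\mathcal L(\xi^*)|\le r(\xi^k)\|\xi^k-\xi^*\|\le CU$ for $1\le k\le K+1$. Summing over $k$, we get
$$
|\partial\lambda|^2\le CU+\alpha|p|\,|\partial\lambda|+2\big(|\partial\xi|+\sqrt U\big)|\partial x| .
$$
Young's inequality and (19) now yield
$$
|\partial\xi|^2\le C(|p|^2+U)\le C\big(\Lambda R^2+\alpha|\partial\lambda|^2\big).
$$
For small $c$ the last term is absorbed. This proves (17), and also $U\le CR^2$ for every horizon. By Lemma 2(iv),
$$
\sup_k\|\xi^k-\xi^*\|^2+\alpha\sum_{k\ge1}D_k^*\le CR^2. \tag{20}
$$

The iterates are bounded and $\partial\xi^k\to0$. So they have a cluster point $\bar\xi$, which is a fixed point of (4) and hence a saddle point. Apply (20) with $\xi^*=\bar\xi$, restarting along a subsequence that converges to $\bar\xi$. The corresponding values of $R$ tend to zero, so $\xi^k\to\bar\xi$.

By (10) and (18),
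$$
k\,r(\xi^k)^2\le C\sum_{j=\lfloor k/2\rfloor}^{k-1}\|\partial\xi^j\|^2 .
$$
Together with (17), this gives (5) and the little-$o$ statement.

Summing the price updates over agents and iterations gives
$$
\sum_i(W_i\hat y_i^T-d_i)=\frac1{\alpha T}\sum_i(\lambda_i^{T+1}-\lambda_i^1),
$$
which proves the first bound in (6). The function $\phi(y)=h(y)-h(y^*)+\langle\lambda^*,W(y-y^*)\rangle$ is convex and nonnegative on $\Omega$, and $\phi(y^k)\le D_k^*$. Hence $0\le\phi(\hat y^T)\le CR^2/(\alpha T)$. All blocks of $\lambda^*$ are equal, so the first bound in (6) controls the linear term of $\phi$. The second bound follows. ∎

### A. Proof of Theorem 1

The second inequality in (16) is immediate from Assumption 2. By Lemma 4, it remains to prove $\delta|p|\le C\sqrt Q$. Constants may now also depend on $\underline\sigma$.

Put $a=\Pi_3y$ and $b=\Pi_2\lambda=S^3p$. By (14),
$$
\underline\sigma|\Pi_2y|\le|W\Pi_1\partial y|\le|\Pi_2\partial\lambda|+C\sqrt Q\le|a|+C\sqrt Q,
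$$
and $Wa\approx\Pi_2p$. With (12) and (15), this gives
$$
|p|\le C(|a|+\sqrt Q),\qquad |a|+|b|\le C(|p|+\sqrt Q). \tag{21}
$$
Lemma 3 also gives $Lb\approx0$ and $LWa\approx0$.

Fix an iteration and suppress its index. Applying $\Pi_2$ to (9) gives
$$
\|a_i\|^2=-\langle\Pi_2f_i,a_i\rangle-\langle b_i,W_ia_i\rangle .
$$
Since the graph is connected, $\|v_i-v_j\|\le C\|Lv\|$ for every $v$. Therefore, for all $i,j$,
$$
\big|\|a_i\|^2-\|a_j\|^2\big|\le e:=\sum_{l=1}^N|\langle\Pi_2f_l,a_l\rangle|+C\|Lb\|\,\|a\|+C\|b\|\,\|LWa\| .
$$
Suppose $\rho=\max_i\|a_i\|>0$, and choose unit vectors $u_i$ with $a_i=\|a_i\|u_i$. Then $\|\rho u_i-a_i\|=\rho-\|a_i\|\le e/\rho$. The definition of $\delta$ gives
$$
\delta\rho\le C\|LWa\|+2\bar\sigma e/\rho .
$$
Hence $\delta\|a\|^2\le C(\|a\|\,\|LWa\|+e)$, and this also holds when $\rho=0$.

Multiply by $\alpha$ and sum over the iterations. Lemma 2(iii), the Cauchy–Schwarz inequality and (21) give $\delta|a|^2\le C(Q+\sqrt Q\,|p|)$. Using (21) again and $\delta\le2\bar\sigma$, we find
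$$
\delta|p|^2\le C(Q+\sqrt Q\,|p|).
$$
If $|p|>\sqrt Q$, divide by $|p|$. Otherwise use $\delta\le2\bar\sigma$. In both cases $\delta|p|\le C\sqrt Q$. ∎

### B. Proof of Theorem 2

In both constructions the origin is a saddle point and the iteration is linear, with a matrix of the form $I-\alpha J$. It suffices to find an eigenvalue $\zeta$ of $J$ with
$$
|1-\alpha\zeta|^2=1-2\alpha\operatorname{Re}\zeta+\alpha^2|\zeta|^2>1. \tag{22}
$$

*Case 1.* Choose $u_i$ attaining (3), and set $\Omega_i=\mathbb Ru_i$, $y_i=t_iu_i$ and $w_i=W_iu_i$. Restricting $z_i$ and $\lambda_i$ to the span of the $w_j$, we may assume $m\le N$. In the coordinates $(t,z,\lambda)$,
$$
J(w)=\begin{pmatrix}0&0&V^\top\\0&0&-L\\-V&L&L\end{pmatrix},\qquad V=\operatorname{diag}(w_i).
$$
Since $J+J^\top\succeq0$, all eigenvalues have nonnegative real part, for every $w$.

Let $\mathcal R$ be the compact set of tuples $w=(v,\dots,v)$ with $\underline\sigma\le\|v\|\le\bar\sigma$. At such a tuple, any eigenvector for $\mathrm i\|v\|$ must satisfy $L\lambda=0$ (compare [8, Theorem 2.1]). The eigenvalue equations then show that this eigenspace is spanned by the vector with
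$$
t_i=1,\qquad z_i=0,\qquad \lambda_i=\mathrm iv/\|v\| .
$$
This vector is annihilated by $J+J^\top$, so it is also a left eigenvector. The eigenvalue is therefore algebraically simple.

Near each point of $\mathcal R$, the eigenvalue continues to an analytic function $\zeta(w)$. Its real part is nonnegative and vanishes on $\mathcal R$, so the gradient of the real part vanishes there too. Our tuple lies within $\sqrt N\delta$ of $\mathcal R$. Taylor's theorem and compactness give $\delta_0>0$ such that, for $\delta\le\delta_0$,
$$
\operatorname{Re}\zeta\le C\delta^2,\qquad |\zeta|\ge\underline\sigma/2 .
$$
Thus (22) holds for $\alpha>C'\delta^2$.

If $\delta>\delta_0$, the trace of $J$ shows that some eigenvalue satisfies $|\zeta|\ge\operatorname{tr}L_0/(3N)$. Then (22) holds for $\alpha>6N/\operatorname{tr}L_0$, and it suffices to enlarge $C'$.

*Case 2.* Suppose $W_1\ne0$ has a nontrivial kernel. For every small $\varepsilon>0$ there is a unit vector $u$ with $\|W_1u\|=\varepsilon$. Take $\Omega_1=\mathbb Ru$ and $\Omega_i=\{0\}$ for $i>1$. Restrict $z_i$ and $\lambda_i$ to the line spanned by $W_1u$.

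For $\zeta\ne0$, eliminating $y$ and $z$ from the eigenvalue equations gives
$$
(\zeta^2I-\zeta L_0+L_0^2)\lambda=-\varepsilon^2\lambda_1\mathbf e_1,
$$
where $\mathbf e_1$ is the first coordinate vector. Diagonalizing $L_0$, we see that a small $\zeta\ne0$ is an eigenvalue exactly when
$$
1+\frac{\varepsilon^2}{N\zeta^2}+\varepsilon^2\psi(\zeta)=0,
$$
where $\psi$ is analytic near zero and independent of $\varepsilon$. The implicit function theorem, applied to the unknown $\zeta/\varepsilon$, gives a root $\zeta=\mathrm i\varepsilon/\sqrt N+O(\varepsilon^3)$. For fixed $\alpha$ and small $\varepsilon$,
$$
|1-\alpha\zeta|^2=1+\alpha^2\varepsilon^2/N+O(\varepsilon^3)>1 .\qquad∎
$$

### C. Proof of Theorem 3

*Step 1: the exceptional set.* Call $P_i$ *admissible* if it is the orthogonal projector onto the common kernel of $M_i$ and some subset of the rows of $\Gamma_i$. There are finitely many admissible projectors. Put $Z_i=W_iP_iW_i^\top\succeq0$.

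On $(\ker Z_1\cap\ker Z_2)^\perp$, the determinant of $Z_2-tZ_1$ is a polynomial in $t$ that is nonzero at $t=-1$. Let $\mathcal T$ collect the positive roots of these polynomials over all admissible $P_1,P_2$. If $\tau_1/\tau_2\notin\mathcal T$, then $\tau_1Z_1v=\tau_2Z_2v$ implies $Z_1v=0$.

Rescale as in Section IV, which leaves the admissible projectors unchanged. We may then work with (4) and assume, for every admissible $P=\operatorname{diag}(P_i)$, that
$$
Lb=0\ \text{ and }\ LWPW^\top b=0\quad\Longrightarrow\quad PW^\top b=0. \tag{23}
$$
Here we used that $WPW^\top$ and $PW^\top$ have the same kernel. Constants may now depend on the matrices and the gains. Write $M=\operatorname{diag}(M_i)$, $\Gamma=\operatorname{diag}(\Gamma_i)$ and $\beta=\operatorname{col}(\beta_i)$.

*Step 2: a pointwise estimate.* Suppose vectors $a,b,\vartheta$ satisfy $a+\Gamma^\top\vartheta+W^\top b\in\operatorname{range}M$. Put
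$$
\eta^2=\|Ma\|^2+\sum_j|\vartheta_j(\Gamma a)_j|,
$$
where $j$ runs over the rows of $\Gamma$. Let $P$ be the admissible projector defined by the rows with $|(\Gamma a)_j|\le\eta$. Then $\|a-Pa\|\le C\eta$. Every other row has $|\vartheta_j|\le\eta$, so $\|P(a+W^\top b)\|\le C\eta$. Hence $\|a+PW^\top b\|\le C\eta$.

There are finitely many $P$, so the equality of kernels and (23) give
$$
\|a\|\le C(\|Wa\|+\eta),\qquad \|a\|\le C(\|Lb\|+\|LWa\|+\eta). \tag{24}
$$

*Step 3: verification of (16).* Let $s^k=\beta-\Gamma y^k\ge0$. Write $\nu^k=\Gamma^\top\theta^k$ with $\theta^k\ge0$ and $\langle\theta^k,s^k\rangle=0$, and define $\theta^*$ likewise at the saddle point. Then
$$
B(k,l)=\tfrac12\langle y^k-y^l,M(y^k-y^l)\rangle+\langle\theta^{l+1},s^k\rangle,\qquad D_k^*\ge\langle\theta^*,s^k\rangle. \tag{25}
$$

First apply Step 2 at each iteration with
$$
a=\Pi_2y,\qquad b=\Pi_1\lambda,\qquad \vartheta=\Pi_1E\theta .
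$$
Its hypothesis follows from (9). We have $\Gamma a=-\Pi_2s$, and all entries of $\theta$ and $s$ are nonnegative. So (25) and Lemma 2(ii) give $|\eta|^2\le CQ$. Lemma 3 gives $Lb\approx0$ and $LWa\approx0$. The second bound in (24) now yields $\Pi_2y\approx0$, and (15) gives $|p|^2\le CQ$.

Next apply Step 2 with
$$
a=Gy=S\partial y,\qquad b=S\lambda-\lambda^*,\qquad \vartheta=SE\theta-\theta^* .
$$
Its hypothesis follows by subtracting the saddle-point equation from (9). At iteration $k$,
$$
\sum_j|\vartheta_j(\Gamma a)_j|\le C\big\langle(SE\theta)^k+\theta^*,\ s^k+s^{k+n}\big\rangle .
$$
Thus (25) and Lemma 2(ii), (iv) give $|\eta|^2\le CU$. The first bound in (24) and (12) yield $|Gy|^2\le C(|W\partial y|^2+U)$. Since $\partial y=Gy+H\partial y$, (15) gives the second inequality in (16). Lemma 4 now proves convergence, with $\bar\alpha$ depending only on the stated data.

*Step 4: the linear rate.* Robinson [14] proved that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Apply this to $(\Psi+\mathcal N_\Theta)^{-1}$ at zero. It shows that the distance from $\xi$ to the saddle set is at most a constant times $r(\xi)$ whenever $r(\xi)$ is small.

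Let $t_j=\sum_{k\ge j}\|\partial\xi^k\|^2$. Apply (17), restarted at a large $j$, with the saddle point nearest to $\xi^j$. By (10),
$$
t_j\le C_1\|\partial\xi^{j-1}\|^2=C_1(t_{j-1}-t_j),
$$
with $C_1$ independent of $j$. Hence $t_j$ decays geometrically, and so does the distance from $\xi^j$ to its limit. ∎

## References

[1] Y. Huang, Z. Meng, J. Sun and W. Ren, "A unified distributed method for constrained networked optimization via saddle-point dynamics," arXiv:2307.07318.

[2] P. Yi, Y. Hong and F. Liu, "Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems," *Automatica*, 2016.

[3] X. Zeng, P. Yi, Y. Hong and L. Xie, "Continuous-time distributed algorithms for extended monotropic optimization problems," arXiv:1608.01167.

[4] S. Yamashita, T. Hatanaka, J. Yamauchi and M. Fujita, "Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions," *Automatica*, 2020.

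[5] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," arXiv:2009.14714.

[6] J. Lei, H.-F. Chen and H.-T. Fang, "Primal-dual algorithm for distributed constrained optimization," *Systems & Control Letters*, 2016.

[7] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics," Parts I and II, arXiv:1707.07349 and arXiv:1707.07351.

[8] G. Wang and L. Chizat, "Local convergence of gradient methods for min-max games: Partial curvature generically suffices," arXiv:2305.17275.

[9] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," arXiv:1802.01504.

[10] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423.

[11] Y. Cai, A. Oikonomou and W. Zheng, "Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities," arXiv:2204.09228.

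[12] D. G. Aronson, G. B. Ermentrout and N. Kopell, "Amplitude response of coupled oscillators," *Physica D*, 1990.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, 1968.

[14] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, 1981.
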